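\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{Th}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{Ass}{Assumption}

\def\E{\mathbb{E}}
\def\Cov{\mathrm{Cov}}
\def\MOM{\mathrm{MOM}}
\def\ba{{\mathbf a}}\def\bff{{\mathbf f}}\def\bg{{\mathbf g}}\def\bh{{\mathbf h}}
\def\bu{{\mathbf u}}\def\bv{{\mathbf v}}\def\bx{{\mathbf x}}\def\by{{\mathbf y}}
\def\bz{{\mathbf z}}\def\bB{{\mathbf B}}\def\bD{{\mathbf D}}\def\bH{{\mathbf H}}
\def\bI{{\mathbf I}}\def\bL{{\mathbf L}}\def\bT{{\mathbf T}}\def\bV{{\mathbf V}}
\def\bW{{\mathbf W}}\def\bzero{{\mathbf 0}}
\def\bphi{{\bm\phi}}\def\btheta{{\bm\theta}}\def\beps{{\bm\epsilon}}
\def\bet{{\bm\eta}}\def\bpsi{{\bm\psi}}\def\bmu{{\bm\mu}}
\def\bzeta{{\bm\zeta}}\def\bSigma{{\bm\Sigma}}

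\begin{document}

\title{\bf Minimax rates for the covariate-dependent Cholesky decomposition without independent errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The covariate-dependent Cholesky decomposition turns the estimation of subject-specific covariance matrices into a sequence of regressions. The errors of these regressions are uncorrelated by construction, but the existing convergence rate assumes that they are independent and sub-Gaussian. We determine the minimax rate without either assumption. Consider $p$ centered responses in a known order, $q$ covariates of which $s_g$ are effective, and $s$ nonzero Cholesky coefficients. Under bounded eigenvalues and fourth moments, the minimax squared $\ell_2$ error from $n$ subjects has order $\{s\log(es_gp^2/s)+\min(s,\nu s_g)\log(eq/s_g)\}/n$, provided that $p\ge8$ and that $n$ exceeds $s_g+(s/p)^2$ by logarithmic factors. Here $\nu\in[1,p]$ measures the dependence among the errors and equals one under independence. The rate is attained by a one-pass estimator that uses $s$, $s_g$ and the eigenvalue and moment bounds, but not $\nu$. With sub-Gaussian coordinates and tuning that depends on $\nu$, the sparse group lasso attains it with high probability once $n$ is a large multiple of $s\log(ep)+s_g\log(eq/s_g)+\log^5(npq)$. The lower bound shows that dependence can cancel the entire benefit of group sparsity.
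\end{abstract}

\section{Introduction}
\label{sec:intro}

Covariance matrices describe how variables move together, and in many studies this description differs between subjects. In genetics, for example, the co-expression of two genes may depend on the genotype, and the aim is to find the few variants that matter among many candidates. Regression models for this purpose include the quadratic covariance regression of \citet{hoff}, the sparse linear covariance regression of \citet{kz24} and the Gaussian graphical regression of \citet{zl23,zl25}.

Recently, \citet{kz26} let the modified Cholesky factor of \citet{pourahmadi} vary linearly with the covariates, which gives a positive definite estimate for every subject. With $p$ responses, $q$ covariates, $s$ nonzero coefficients and $s_g$ effective covariates, their main theorem bounds the squared $\ell_2$ error of a sparse group lasso by a multiple of
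\begin{equation}\label{eq:old}
\{s\log(ep)+s_g\log(eq/s_g)\}/n .
\end{equation}
The appeal of \eqref{eq:old} is that the search among the covariates is paid for once per effective covariate, and not once per coefficient. The theorem requires $s=o(n^{1/6})$, $\log(pq)=\mathcal O(n^{1/6})$ and a bound on the size of the fitted model. It also requires the errors of the sequential regressions to be independent and sub-Gaussian. The decomposition itself only makes them uncorrelated. Independence follows for Gaussian responses, but it fails for multivariate $t$ responses and, in general, for populations that mix unobserved subtypes.

Existing theory does not tell what happens in such cases. Minimax rates under simultaneous element-wise and group-wise sparsity have been studied for normal means \citep{abramovich} and for a single linear regression \citep{cai,lzy}, and \citet{lounici} treated multi-task regression under group sparsity. The noise in these works has independent entries. \citet{zl25} allowed correlated tasks and obtained \eqref{eq:old} for Gaussian responses on a graph of bounded degree. \citet{kz24} allowed arbitrary dependence across tasks in their linear model, and obtained the slower rate $s\log(pq)/n$. For heavy-tailed data, robust gradient methods are available under element-wise sparsity \citep{liu,zhou} and, with nearly optimal rates, under group sparsity \citep{merad}. To our knowledge, it has remained open whether \eqref{eq:old} survives without independence, and what replaces it if it does not.

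In this paper, we answer both questions. Let $\nu$ bound the largest eigenvalue of the conditional covariance matrix of the pairwise products of the standardized errors. We show that the relevant rate is
\begin{equation}\label{eq:rate}
R_\nu=\frac{s\ell+\min(s,\nu s_g)\,\ell_g}{n},\qquad
\ell=\log\frac{e(s_g+1)d}{s},\quad \ell_g=\log\frac{eq}{s_g},\quad d=\frac{p(p-1)}2 .
\end{equation}
All our results assume a known mean and ordering, bounded eigenvalues and bounded fourth moments. First, for sub-Gaussian coordinates, the estimator of \citet{kz26} attains $R_\nu$ when it is suitably tuned, $R_1$ is below a small constant and $\log(npq)$ is below a small multiple of $n^{1/5}$. The case $\nu=1$ contains their theorem, once a misprint in its tuning is corrected. Second, a new estimator attains $R_\nu$ in expectation with four moments only, and without knowledge of $\nu$. It needs $n$ to exceed a multiple of $s_g\ell_g\log(e\ell_g)$, so that $s$ may be far larger than $n$. Third, if $p\ge8$ and $n\ge\lceil s/p\rceil^2\log(epq)$, then no estimator improves on $R_\nu$ for any $\nu\in[1,p]$, even with sub-Gaussian data.

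Several ingredients come from earlier work. The separation of an error bound into a complexity term and a largest-variance term is familiar from multivariate mean estimation \citep{lugosi}. Our new estimator combines robust gradients on fresh batches \citep{prasad,liu}, growing batch sizes \citep{juditsky}, hard thresholding at an enlarged level \citep{jain} and a final comparison in the spirit of \citet{lepski}. Selecting coordinates on one subsample and aggregating them on another has been used for sparse testing \citep{lcwy}. We use a similar split within each covariate, so that the search among covariates involves only one scalar mean per covariate.

Section \ref{sec:model} sets up the model, and Section \ref{sec:est} describes the two estimators. The upper and lower bounds are stated in Section \ref{sec:theory}, and their limitations are discussed in Section \ref{sec:disc}. Proofs are collected in the Supplementary Materials at the end.

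\section{Modified Cholesky Decomposition with Uncorrelated Errors}
\label{sec:model}

For a positive integer $m$, let $[m]=\{1,\ldots,m\}$. Arrays are treated as vectors, with inner product $\langle\cdot,\cdot\rangle$ and $\ell_r$ norms $\|\cdot\|_r$. For matrices, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ are the Frobenius and operator norms. For a random variable $X$, we put $\|X\|_{L_r}=(\E|X|^r)^{1/r}$ and $\|X\|_{\psi_2}=\inf\{a>0:\E e^{X^2/a^2}\le2\}$. We write $a_+=\max(a,0)$, and the soft-thresholding map $S_\lambda(a)=\mathrm{sign}(a)(|a|-\lambda)_+$ acts element-wise.

We observe $n\ge3$ independent copies $(\by_i,\bx_i)$ of $(\by,\bx)\in\mathbb R^p\times\mathbb R^q$, where $p\ge2$, $\E(\by|\bx)=\bzero$ and $\Cov(\by|\bx)=\bSigma(\bx)$ is positive definite. There is a unique unit lower triangular matrix $\bT(\bx)$ for which $\bD(\bx)=\bT(\bx)\bSigma(\bx)\bT(\bx)^\top$ is diagonal. Following \citet{kz26}, we take $\bT(\bx)$ to be linear in $(x_0,x_1,\ldots,x_q)$, where $x_0=1$. With $\beps=\bT(\bx)\by$, this means that
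\begin{equation}\label{eq:model}
y_t=\sum_{j=1}^{t-1}\sum_{k=0}^q\phi_{t,j,k}\,x_ky_j+\epsilon_t,\quad t\in[p],\qquad
\E(\beps|\bx)=\bzero,\quad \Cov(\beps|\bx)=\bD(\bx).
\end{equation}
We need no model for $\bD(\bx)$. The standardized errors are $\bet=\bD(\bx)^{-1/2}\beps$.

An array $\bv=(v_{t,j,k})$ is always indexed by $1\le j<t\le p$ and $0\le k\le q$. Its $k$th group $\bv_k\in\mathbb R^d$ collects the entries with last index $k$, and its $t$th row $\bv^{(t)}$ collects those with first index $t$. We associate with $\bv$ the strictly lower triangular matrix $\bV(\bx)$ with entries $\sum_kv_{t,j,k}x_k$, and likewise $\bH(\bx)$ with an array $\bh$. Throughout, $\bphi$ has at most $s$ nonzero entries and at most $s_g$ of the groups $\bphi_1,\ldots,\bphi_q$ are nonzero, where the integers $s$ and $s_g$ satisfy $1\le s_g\le\min(s,q)$ and $s\le(s_g+1)d$. The quantities in \eqref{eq:rate} then obey
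\begin{equation}\label{eq:logs}
1\le\ell\le2\log(ep),\qquad \ell_g\ge1,\qquad (s_g+1)d\le se^{\ell},\qquad (q+1)d\le se^{\ell+\ell_g}.
\end{equation}

\section{Estimation}
\label{sec:est}

\subsection{Estimation by penalized least squares}

The estimator $\hat\bphi$ of \citet{kz26} is a minimizer over $\btheta$ of
\begin{equation}\label{eq:sgl}
\frac1{2n}\sum_{i=1}^n\sum_{t=2}^p\Big(y_{it}-\sum_{j<t}\sum_{k=0}^q\theta_{t,j,k}x_{ik}y_{ij}\Big)^2
+\lambda\|\btheta\|_1+\lambda_g\sum_{k=1}^q\|\btheta_k\|_2 .
\end{equation}
We tune it so that the penalty is proportional to
\[
\Omega(\btheta)=s^{-1/2}\|\btheta\|_1+s_g^{-1/2}\sum_{k=1}^q\|\btheta_k\|_2 .
\]

\subsection{Estimation by validated thresholding}

Under heavy tails, the sample means in \eqref{eq:sgl} must be replaced. An element-wise robust mean that is reliable for all $q$ covariates costs $\ell+\ell_g$ per coefficient, which loses the benefit of group sparsity. We therefore estimate the direction of each group at a low confidence level, and check only its length at a high confidence level, using separate data.

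Let $\kappa\ge1$ be the constant in Assumption \ref{a1} below. Let $\Pi$ be the Euclidean projection onto $\Theta=\{\btheta:\max_t\|\btheta^{(t)}\|_2\le\kappa\}$, which rescales the rows that are too long. The score $\bpsi_i(\btheta)$ and the gradient step $\bg_i(\btheta)$ of subject $i$ are given by
\[
\{\bpsi_i(\btheta)\}_{t,j,k}=x_{ik}y_{ij}\Big(y_{it}-\sum_{j'<t}\sum_{k'=0}^q\theta_{t,j',k'}x_{ik'}y_{ij'}\Big),\qquad
\bg_i(\btheta)=\btheta+\kappa^{-1}\bpsi_i(\btheta).
\]
For $r\ge2$ and a list of $N\ge4r$ numbers, let $\MOM_r$ be the median of their averages over $B=2\lceil r\rceil+1$ fixed disjoint blocks of size $\lfloor N/B\rfloor$. It acts element-wise on arrays. Given $\btheta$, a batch $I$ of $N$ subjects and a constant $A$, the element-wise update is
\begin{equation}\label{eq:soft}
\ba=S_\lambda(\hat\bmu),\qquad \hat\bmu=\MOM_r\{\bg_i(\btheta):i\in I\},\qquad \lambda=A\sqrt{r/N}.
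\end{equation}
Put $\bu_k=\ba_k/\|\ba_k\|_2$, with $\bu_k=\bzero$ if $\ba_k=\bzero$. A second batch $I'$ of $N$ subjects validates the groups $k=0,\ldots,q$ through
\begin{equation}\label{eq:valid}
b_k=\MOM_{2\ell_g}\{\langle\bu_k,\bg_i(\btheta)_k\rangle:i\in I'\},\qquad
\bz_k=\min\{(b_k)_+,\|\ba_k\|_2\}\,\bu_k .
\end{equation}
Algorithm \ref{alg} iterates these updates. Steps 1 and 3 each use at most $n/2$ subjects, so all batches can be taken disjoint. The total cost is $\mathcal O(np^2q)$ operations, the same order as one evaluation of the least squares gradient.

\begin{algorithm}[!t]
\caption{Validated thresholding}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $s$, $s_g$, $\kappa$ and $A$. Set $\rho=1-\kappa^{-2}/4$, $M=\lceil10\kappa^4s_g\rceil$ and
\begin{align*}
n_m&=\lfloor n(1-\rho)\rho^m/2\rfloor, & J&=\min\{m\ge0:n_m<8(\ell+\ell_g)\},\\
J'&=\min\{m\ge1:\rho^m\le1/(e\ell_g)\}, & n'_m&=\lfloor n\{1/J'+(1-\rho)\rho^m\}/8\rfloor .
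\end{align*}
\STATE \textbf{Step 1:} Start from $\btheta=\bzero$. For $m=J-1,\ldots,0$, compute \eqref{eq:soft} with $r=2(\ell+\ell_g)$ on a new batch of size $n_m$, and replace $\btheta$ by $\Pi(\ba)$. Call the result $\tilde\bphi$.
\STATE \textbf{Step 2:} If $\ell_g\le\ell$ or $n'_{J'-1}<8\ell_g$, return $\check\bphi=\tilde\bphi$.
\STATE \textbf{Step 3:} For $m=J'-1,\ldots,0$, compute \eqref{eq:soft} with $r=2\ell$ and then \eqref{eq:valid}, on two new batches of size $n'_m$. Form $\bz^+$ by keeping the $\min(M,q+1)$ groups of $\bz$ with the largest norms and setting the others to zero. Replace $\btheta$ by $\Pi(\bz^+)$.
\STATE \textbf{Step 4:} Return the projection $\check\bphi$ of $\btheta$ onto the Euclidean ball with center $\tilde\bphi$ and radius $\gamma=A^2\sqrt{s(\ell+\ell_g)/n}$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Properties}
\label{sec:theory}

We now bound the errors of $\hat\bphi$ and $\check\bphi$, and show that the bounds are sharp. The main difficulty is that $\epsilon_t$ need not have mean zero given the regressors of its own equation, so one cannot condition on the design. Moreover, the scores of different equations can be strongly correlated. We work under the following conditions, in which $\kappa_0,\kappa_1,K,\nu\ge1$.

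\begin{Ass}\label{a1}
The covariates have mean zero, and the eigenvalues of $\Cov(\bx)$ lie in $[\kappa_0^{-1},\kappa_0]$. Almost surely, the eigenvalues of $\bSigma(\bx)$ lie in $[\kappa_1^{-1},\kappa_1]$. We put $\kappa=\kappa_0\kappa_1$.
\end{Ass}

\begin{Ass}\label{a2}
For all unit vectors $\bu$ of the appropriate length, $\E(\bu^\top\bx)^4\le K^4$ and, almost surely, $\E\{(\bu^\top\bet)^4|\bx\}\le K^4$.
\end{Ass}

\begin{Ass}\label{a3}
Almost surely, $\E\{(\bet^\top\bB\bet)^2|\bx\}\le\nu\|\bB\|_F^2$ for every strictly lower triangular $p\times p$ matrix $\bB$.
\end{Ass}

\begin{Ass}\label{a4}
Every coordinate of $\bx$, $\by$ and $\beps$ has $\psi_2$ norm at most $K$.
\end{Ass}

Below, $c,c_0,C,C_0,A_0,A_1$ are positive constants that depend only on $(\kappa_0,\kappa_1,K)$, and $c$ and $C$ may change between occurrences. None of them depends on $\nu$.

Assumption \ref{a3} measures dependence and excludes no distribution that satisfies Assumption \ref{a2}. Indeed, diagonalizing $(\bB+\bB^\top)/2$ gives $\bet^\top\bB\bet=\sum_la_l(\bu_l^\top\bet)^2$ with $\sum_l|a_l|\le\sqrt p\|\bB\|_F$, so $\nu=K^4p$ is always valid by Minkowski's inequality. If the errors are independent given $\bx$, then the products $\eta_t\eta_j$, $j<t$, are orthonormal, and $\nu=1$. If they are martingale differences given $\bx$, as happens for elliptical responses, then the terms $\eta_t\sum_{j<t}B_{tj}\eta_j$ are orthogonal, and the Cauchy--Schwarz inequality gives $\nu=K^4$.

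The assumptions of \citet{kz26} thus imply Assumptions \ref{a1}--\ref{a4} with $\nu=1$, where we read their conditions on $\beps$ and $\by$ as conditional on $\bx$. Bounding only the unconditional covariance of $\by$ would not suffice for any estimator. To see this, take $p=2$, one covariate $x$ that is a random sign, and Gaussian errors with variances $e^{b(x-1)}$ and $1$. As $b\to\infty$, the models $y_2=\epsilon_2$ and $y_2=(1-x)y_1+\epsilon_2$ both keep $\Cov(\by)$ well conditioned, while their Kullback--Leibler divergence $e^{-2b}$ vanishes.

\begin{proposition}\label{prop}
Let $\bar\bzeta$ be the mean of $n$ independent copies of a centered random array $\bzeta$. Suppose that its entries have variance at most one, that $\E\langle\bv,\bzeta\rangle^2\le\nu\|\bv\|_2^2$ for all $\bv$, and that $\|\bzeta\|_\infty\le\tau(1+U)+U^{3/2}$, where $\tau\ge1$, $U\ge0$ and $P(U>t)\le e^{-t}/n$ for $t\ge0$. Let $u\ge1$ and $w=u+\log(npq)$ satisfy $w^2(w+\tau^2)\le n\ell$. Then
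\[
Z=\sup_{\bv\in\mathcal V}\langle\bv,\bar\bzeta\rangle,\qquad \mathcal V=\{\bv:\|\bv\|_2\le1,\ \Omega(\bv)\le1\},
\]
satisfies $\E Z\le C\sqrt{R_\nu}$ and $P[Z>C\{R_\nu+\min(\nu,s)u/n\}^{1/2}]\le4e^{-u}$.
\end{proposition}

Proposition \ref{prop} requires no independence among the entries of $\bzeta$. Their dependence multiplies the cost of selecting groups, and it leaves the cost of selecting entries unchanged. We use the proposition for both the score and the restricted eigenvalue of \eqref{eq:sgl}.

\begin{Th}\label{th1}
Let Assumptions \ref{a1}--\ref{a4} hold. Let $u\ge1$ and $w=u+\log(npq)$, and suppose that
\begin{equation}\label{eq:n1}
R_1\le c_0,\qquad w^2\{w+\log^2(np)\log(nq)\}\le n\ell .
\end{equation}
Put $\bar R=R_\nu+\min(\nu,s)u/n$, and choose $\lambda=A(\bar R/s)^{1/2}$ and $\lambda_g=A(\bar R/s_g)^{1/2}$ with $A\ge A_0$. Then, with probability at least $1-4e^{-u}-e^{-cn}$, every minimizer of \eqref{eq:sgl} satisfies
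\[
\|\hat\bphi-\bphi\|_2^2\le CA^2\bar R .
\]
\end{Th}

With $u=\ell+\ell_g$ we have $\bar R\le2R_\nu$, and the second condition in \eqref{eq:n1} holds when $\log(npq)\le cn^{1/5}$. The sparsity may therefore be nearly linear in $n$, and the size of the fitted model is unrestricted.

Theorem 1 of \citet{kz26} corresponds to $\nu=1$ and $u=s_g\ell_g+s\log(ep)$, for which $u/n\le\bar R\le3u/n$. Their growth conditions give $w=o(n^{1/3})$, $R_1=o(1)$ and $\log(nq)=\mathcal O(n^{1/6})$. They also give $\log^2(np)/\ell\le C(\log p+\log^2n)=\mathcal O(n^{1/6})$, because $\ell\ge\max\{1,\log(d/n)\}$. Hence \eqref{eq:n1} holds for large $n$, and we recover both \eqref{eq:old} and its exponential probability bound. Their statement attaches the two tuning values to the opposite penalties. We regard this as a misprint, since the same values appear in Theorem 2 of \citet{zl25} with the larger one on the group penalty, as here.

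The next result removes Assumption \ref{a4}, the need to know $\nu$, and every restriction on the size of $s$ relative to $n$.

\begin{Th}\label{th2}
Let Assumptions \ref{a1}--\ref{a3} hold, and run Algorithm \ref{alg} with $A\ge A_0$. Then $\E\|\check\bphi-\bphi\|_2^2\le CA^4s(\ell+\ell_g)/n$. If, in addition, $\ell_g\le\ell$ or $n\ge A_1s_g\ell_g\log(e\ell_g)$, then
\[
\E\|\check\bphi-\bphi\|_2^2\le CA^4R_\nu .
\]
\end{Th}

In particular, under the sample size condition of Theorem \ref{th2}, the rate \eqref{eq:old} is attainable for all martingale difference errors with four moments. For a lower bound, let $\mathcal P_\nu$ be the set of laws that obey \eqref{eq:model}, the sparsity constraints, and Assumptions \ref{a1}--\ref{a4} with $\kappa_0=1$ and $\kappa_1=K=4$, and under which the covariates are independent random signs and $\bD(\bx)=\bI$.

\begin{Th}\label{th3}
Let $p\ge8$, $1\le\nu\le p$ and $n\ge\lceil s/p\rceil^2\log(epq)$. For an absolute constant $c>0$, every estimator $\bar\bphi$ satisfies
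\[
\sup_{P\in\mathcal P_\nu}P^{\otimes n}\big(\|\bar\bphi-\bphi\|_2^2\ge cR_\nu\big)\ge1/4 .
\]
\end{Th}

Under their sample size conditions, and for $\kappa_1,K\ge4$, Theorems \ref{th2} and \ref{th3} identify $R_\nu$ as the minimax rate, with or without Assumption \ref{a4}. One estimator attains it for all $\nu\in[1,p]$, and the rate under unrestricted dependence is $R_p$. As $\nu$ grows from $1$ to $s/s_g$, the cost of selecting covariates grows from $s_g\ell_g$ to $s\ell_g$. From there on, the rate has order $s\log\{e(q+1)d/s\}/n$, which makes no use of group sparsity.

Independence therefore cannot simply be deleted from the theorem of \citet{kz26}. For example, take $s_g=1$, $s=p$, $q=\lceil e^p\rceil$ and $n=p^7$, which meet their growth conditions. Then \eqref{eq:old} has order $p\log p/n$, whereas the minimax risk for uncorrelated sub-Gaussian errors has order $p^2/n$. In the least favorable laws, an unobserved binary subtype sets the sign of many correlations at once, and a covariate shifts the prevalence of that subtype. Block dependence is also least favorable in the Gaussian functional estimation problem of \citet{wang}. In our construction the blocks are invisible in the error covariance, which is exactly $\bI$.

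\section{Discussion}
\label{sec:disc}

Our results concern the coefficients of the Cholesky factor. As in the theorem they extend, the mean and the ordering are known, the tuning uses $s$ and $s_g$, and nothing is claimed about the estimation of $\bD(\bx)$. The constants in Algorithm \ref{alg} were chosen for the proofs, and we have not studied its numerical performance.

Two questions remain open. Theorem \ref{th2} bounds the expected error, and we do not know whether the exponential confidence of Theorem \ref{th1} can be achieved in polynomial time under four moments. We also have not determined the minimax rate for sample sizes below those required in Theorems \ref{th2} and \ref{th3}.

\newpage
\begin{center}{\Large\bf Supplementary Materials}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}

\section{Auxiliary Lemmas}

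We drop the subject index when we refer to a generic observation. We often use the identity
\begin{equation}\label{eq:dual}
\|S_\lambda(\bW)\|_2=\sup_{\|\bv\|_2\le1}\{\langle\bv,\bW\rangle-\lambda\|\bv\|_1\}.
\end{equation}

\begin{lemma}\label{lem:mom}
Let Assumptions \ref{a1}--\ref{a3} hold, and define the symmetric operator $\mathcal H$ on arrays by $\langle\bv,\mathcal H\bv\rangle=\E\|\bV(\bx)\by\|_2^2$.
\begin{enumerate}
\item[(a)] The eigenvalues of $\mathcal H$ lie in $[\kappa^{-1},\kappa]$, and $\E\|\bV(\bx)\by\|_2^4\le C\|\bv\|_2^4$.
\item[(b)] We have $\bphi\in\Theta$ and $\E\bpsi(\btheta)=-\mathcal H(\btheta-\bphi)$.
\item[(c)] For $\btheta\in\Theta$, each entry of $\bpsi(\btheta)$ has second moment at most $C$, and
\[
\E\langle\bv,\bpsi(\btheta)\rangle^2\le C(\nu+\|\btheta-\bphi\|_2^2)\|\bv\|_2^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\by=\bL\bet$, where $\bL=\bT(\bx)^{-1}\bD(\bx)^{1/2}$ is lower triangular and $\|\bL\|_{\rm op}^2\le\kappa_1$.

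(a) Given $\bx$, the mean of $\|\bV(\bx)\by\|_2^2$ is $\mathrm{tr}\{\bV(\bx)\bSigma(\bx)\bV(\bx)^\top\}$, which is within a factor $\kappa_1$ of $\|\bV(\bx)\|_F^2$. Since $\E\bx=\bzero$, the mean of $\|\bV(\bx)\|_F^2$ is within a factor $\kappa_0$ of $\|\bv\|_2^2$. Minkowski's inequality, applied to the sums of squares, gives $\E\{\|\bV(\bx)\by\|_2^4|\bx\}\le K^4\kappa_1^2\|\bV(\bx)\|_F^4$ and $\E\|\bV(\bx)\|_F^4\le(1+K)^4\|\bv\|_2^4$.

(b) Because $\bL$ is lower triangular, $\E(\epsilon_ty_j|\bx)=0$ for $j<t$. Hence
\[
\{\bD(\bx)\}_{tt}+\E\{(y_t-\epsilon_t)^2|\bx\}=\{\bSigma(\bx)\}_{tt}\le\kappa_1 .
\]
Applying (a) to row $t$ of $\bphi$ gives $\|\bphi^{(t)}\|_2^2\le\kappa\kappa_1\le\kappa^2$. With $\bh=\btheta-\bphi$, we have
\begin{equation}\label{eq:score}
\langle\bv,\bpsi(\btheta)\rangle=\beps^\top\bV(\bx)\by-\{\bH(\bx)\by\}^\top\bV(\bx)\by ,
\end{equation}
and the first term has mean zero. This proves (b).

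(c) The first term in \eqref{eq:score} equals $\bet^\top\bB\bet$, where $\bB=\bD(\bx)^{1/2}\bV(\bx)\bL$ is strictly lower triangular and $\|\bB\|_F\le\kappa_1\|\bV(\bx)\|_F$. By Assumption \ref{a3}, its second moment is at most $\nu\kappa_1^2\kappa_0\|\bv\|_2^2$. The second term has second moment at most $C\|\bh\|_2^2\|\bv\|_2^2$, by (a) and the Cauchy--Schwarz inequality. Finally, the $L_2$ norm of entry $(t,j,k)$ is at most $\|x_ky_j\|_{L_4}\{\|\epsilon_t\|_{L_4}+\|(\bH(\bx)\by)_t\|_{L_4}\}$. By (a) and Assumption \ref{a2}, this is at most $C(1+\|\bh^{(t)}\|_2)$, and $\|\bh^{(t)}\|_2\le2\kappa$.
\end{proof}

The second lemma is the usual median-of-means bound, written in terms of moments.

\begin{lemma}\label{lem:med}
Let $W$ be the error of $\MOM_r$ as an estimate of the mean, computed from $N\ge4r$ independent and identically distributed variables with variance at most $\sigma^2$. Then $\|W\|_{L_r}\le8\sigma\sqrt{r/N}$. If $\lambda\ge8e\sigma\sqrt{r/N}$, then $\E S_\lambda(W)^2\le\lambda^2e^{-r}$.
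\end{lemma}

\begin{proof}
Since $2r\le B\le4r$, each block average has variance at most $v^2=8r\sigma^2/N$. If $|W|>tv$, then at least half of the block averages deviate by more than $tv$. For $t\ge1$, Chebyshev's inequality and a union bound give $P(|W|>tv)\le2^Bt^{-B}$. Therefore $\E|W/(2v)|^r\le1+r/(B-r)\le2$, which proves the first claim. The second follows from $S_\lambda(W)^2\le|W|^r\lambda^{2-r}$.
\end{proof}

\section{Proof of Proposition \ref{prop}}

We use the following form of the inequality of \citet{bousquet}. Let $\bW$ be the mean of $n$ independent copies of a centered vector $\bzeta'$, and let $\mathcal A$ be a compact set on which $|\langle\bv,\bzeta'\rangle|\le F$ and $\E\langle\bv,\bzeta'\rangle^2\le\sigma^2$. Then $Y=\sup_{\mathcal A}\langle\bv,\bW\rangle$ satisfies
\begin{equation}\label{eq:bousquet}
P\big(Y>2\E Y+\sigma\sqrt{2t/n}+2Ft/n\big)\le e^{-t},\qquad t>0 .
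\end{equation}
The condition on $w$ implies that
\begin{equation}\label{eq:small}
(\tau w+w^{3/2})/n\le2\sqrt{\ell/n}.
\end{equation}

\medskip\noindent\textbf{Step 1: Truncation.}
As in \citet{adamczak}, we split off a bounded part. Let $\bzeta'$ be $\bzeta\,1\{U\le1\}$ minus its expectation, let $\bW$ be the sample mean of $\bzeta'$, and put $Z'=\sup_{\mathcal V}\langle\bv,\bW\rangle$. Then
\[
\|\bzeta'\|_\infty\le6\tau,\qquad \E\langle\bv,\bzeta'\rangle^2\le\min(\nu\|\bv\|_2^2,\|\bv\|_1^2).
\]
Let $T=\sum_iU_i$. Since $\E e^{U/2}\le1+1/n$, we have $\E e^{T/2}\le e$. Also $\|\sum_i\bzeta_i1\{U_i>1\}\|_\infty\le2\tau T+T^{3/2}$, and the right side has mean at most $C\tau$. As $\|\bv\|_1\le\sqrt s$ on $\mathcal V$,
\[
|Z-Z'|\le C\sqrt s\,(\tau+\tau T+T^{3/2})/n .
\]
By \eqref{eq:small}, the right side is at most $C\sqrt{s\ell/n}$ in expectation. The same bound holds on $\{T\le2u\}$, an event of probability at least $1-e^{1-u}$. Next, \eqref{eq:bousquet} and \eqref{eq:small} give
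\[
Z'\le2\E Z'+\sqrt{2\min(\nu,s)u/n}+C\sqrt{s\ell/n}
\]
with probability at least $1-e^{-u}$. It remains to prove that $\E Z'\le C\sqrt{R_\nu}$.

\medskip\noindent\textbf{Step 2: Selecting entries.}
By Bernstein's inequality and \eqref{eq:small}, each entry of $\bW$ has $L_r$ norm at most $C(\sqrt{r/n}+\tau r/n)\le C\sqrt{r/n}$ whenever $\max(2,\ell)\le r\le4w$. H\"older's inequality gives $\langle\bv,\bW\rangle\le\|\bv\|_1^{1-2/r}\|\bv\|_2^{2/r}\|\bW\|_r$. Hence, if $\bv$ ranges over the arrays supported on a fixed set of $m$ entries,
\begin{equation}\label{eq:holder}
\E\sup\{\langle\bv,\bW\rangle:\|\bv\|_2\le1,\ \|\bv\|_1\le b\}\le Cb\,(m/b^2)^{1/r}\sqrt{r/n}.
\end{equation}
Take $m=(q+1)d$, $b^2=s$ and $r=\ell+\ell_g$, and use \eqref{eq:logs}. This gives $\E Z'\le C\sqrt{s(\ell+\ell_g)/n}$, which settles the case $\nu s_g\ge s$.

\medskip\noindent\textbf{Step 3: Selecting groups.}
Now let $\nu s_g<s$. For $\ell_g\le t\le w$, put $b_t^2=st/(s_g\ell_g)$ and
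\[
Z_{k,t}=\sup\{\langle\ba,\bW_k\rangle:\ba\in\mathbb R^d,\ \|\ba\|_2\le1,\ \|\ba\|_1\le b_t\}.
\]
Since $d/b_t^2\le e^\ell$, the bound \eqref{eq:holder} with $m=d$ and $r=2\ell$ gives $\E Z_{k,t}\le Cb_t\sqrt{\ell/n}$. Moreover, $\nu t/n=b_t^2\nu s_g\ell_g/(sn)\le b_t^2R_\nu/s$. Put $\lambda_0=C_0\sqrt{R_\nu/s}$ with $C_0$ large. By \eqref{eq:bousquet} and \eqref{eq:small}, $Z_{k,t}\le\lambda_0b_t$ with probability at least $1-e^{-t}$. On this event, homogeneity yields $\langle\ba,\bW_k\rangle\le\lambda_0\|\ba\|_1+\lambda_0b_t\|\ba\|_2$ for all $\ba$. By \eqref{eq:dual}, the variables $Y_k=\|S_{\lambda_0}(\bW_k)\|_2$ therefore satisfy
\[
P(Y_k^2>\lambda_1^2t/\ell_g)\le e^{-t}\quad\text{for }\ell_g\le t\le w,\qquad\text{where }\lambda_1=C_0\sqrt{R_\nu/s_g}.
\]
Let $\mathcal E=\{\max_kY_k^2\le\lambda_1^2w/\ell_g\}$. Using $(Y_k-\lambda_1)_+^2\le(Y_k^2-\lambda_1^2)_+$ and integrating the tail bound, we find
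\[
\E\Big\{1_{\mathcal E}\sum_{k=0}^q(Y_k-\lambda_1)_+^2\Big\}\le(q+1)\lambda_1^2e^{-\ell_g}/\ell_g\le s_g\lambda_1^2 .
\]
For $\bv\in\mathcal V$, we have $\sum_{k=0}^q\|\bv_k\|_2\le1+\sqrt{s_g}$, and so
\[
\langle\bv,\bW\rangle\le\lambda_0\|\bv\|_1+\sum_{k=0}^qY_k\|\bv_k\|_2
\le\lambda_0\sqrt s+\lambda_1(1+\sqrt{s_g})+\Big\{\sum_{k=0}^q(Y_k-\lambda_1)_+^2\Big\}^{1/2}.
\]
Thus $\E(Z'1_{\mathcal E})\le C\sqrt{R_\nu}$. Finally, $P(\mathcal E^c)\le(q+1)e^{-w}\le1/n$ and $Z'\le6\tau\sqrt s$, so \eqref{eq:small} gives $\E(Z'1_{\mathcal E^c})\le C\sqrt{s\ell/n}$. \qed

\section{Proof of Theorem \ref{th1}}

\noindent\textbf{Step 1: The score.}
Put $\tau=\log(np)\sqrt{\log(nq)}$ and
\[
U=\max\Big\{0,\ \frac{\|\bx\|_\infty^2}{K^2}-\log(6nq),\ \frac{\|\by\|_\infty^2}{K^2}-\log(6np),\ \frac{\|\beps\|_\infty^2}{K^2}-\log(6np)\Big\}.
\]
Assumption \ref{a4} and a union bound give $P(U>t)\le e^{-t}/n$. All the products $|x_ky_j\epsilon_t|$ and $|x_ky_j|$ are bounded by
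\[
K^3\{\log(6nq)+U\}^{1/2}\{\log(6np)+U\}\le C\{\tau(1+U)+U^{3/2}\}.
\]
By Lemma \ref{lem:mom}, Proposition \ref{prop} applies to $\bpsi(\bphi)/C$. Put $\Lambda=A\bar R^{1/2}$ and $\bar\bpsi=n^{-1}\sum_i\bpsi_i(\bphi)$. If $A_0$ is large, then with probability at least $1-4e^{-u}$,
\begin{equation}\label{eq:noise}
\langle\bh,\bar\bpsi\rangle\le\tfrac12\Lambda\{\|\bh\|_2+\Omega(\bh)\}\quad\text{for all }\bh .
\end{equation}

\medskip\noindent\textbf{Step 2: The restricted eigenvalue.}
We use the small-ball inequality of \citet{mendelson}, as stated in Proposition 5.1 of \citet{tropp}. Let $\bff_1,\ldots,\bff_n$ be independent copies of a random vector $\bff$, and let $\omega_1,\ldots,\omega_n$ be independent random signs. For a set $E$ and $a,t>0$, with probability at least $1-e^{-t^2/2}$,
\[
\inf_{\bv\in E}\Big(\sum_i\langle\bv,\bff_i\rangle^2\Big)^{1/2}\ge a\sqrt n\inf_{\bv\in E}P(|\langle\bv,\bff\rangle|\ge2a)-\frac2{\sqrt n}\E\sup_{\bv\in E}\sum_i\omega_i\langle\bv,\bff_i\rangle-at .
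\]
Let $\bff$ be the array with entries $x_ky_j$ in row $p$ and zeros elsewhere. Let $E$ consist of the arrays supported on row $p$ with $\|\bv\|_2=1$ and $\Omega(\bv)\le18$. With $2a=(2\kappa)^{-1/2}$, Lemma \ref{lem:mom}(a) and the Paley--Zygmund inequality bound the probability on the right from below by a constant. Proposition \ref{prop} applies to $\omega\bff/C$ with $\nu=1$, and $E\subset18\mathcal V$, so the second term is at most $C\sqrt{nR_1}$ in size. Take $c_0$ small and $t$ a small multiple of $\sqrt n$. With probability at least $1-e^{-cn}$, all $\bv$ supported on row $p$ then satisfy
\[
n^{-1}\sum_i\langle\bv,\bff_i\rangle^2\ge c\{\|\bv\|_2^2-\Omega(\bv)^2/18^2\},
\]
the inequality being trivial when $\Omega(\bv)>18\|\bv\|_2$.

Any row of an array $\bh$ can be padded with zeros and moved to row $p$, without changing its norms or its fitted values. Minkowski's inequality gives
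\[
\Big\{\sum_t\Omega(\bh^{(t)})^2\Big\}^{1/2}\le s^{-1/2}\Big(\sum_t\|\bh^{(t)}\|_1^2\Big)^{1/2}+s_g^{-1/2}\sum_{k=1}^q\Big(\sum_t\|\bh_k^{(t)}\|_2^2\Big)^{1/2}\le\Omega(\bh).
\]
Summing over the rows, we obtain, on the same event and for all $\bh$,
\begin{equation}\label{eq:re}
Q(\bh):=n^{-1}\sum_i\|\bH(\bx_i)\by_i\|_2^2\ge c\{\|\bh\|_2^2-\Omega(\bh)^2/18^2\}.
\end{equation}

\medskip\noindent\textbf{Step 3: Conclusion.}
The remaining argument is standard \citep{bellec,lzy}. The penalty in \eqref{eq:sgl} equals $\Lambda\Omega$. Let $\bh=\hat\bphi-\bphi$. Splitting each of the two norms in $\Omega$ along the support of $\bphi$ gives $\Omega(\bphi)-\Omega(\hat\bphi)\le4\|\bh\|_2-\Omega(\bh)$. By the optimality of $\hat\bphi$ and \eqref{eq:noise},
\[
Q(\bh)\le2\langle\bh,\bar\bpsi\rangle+2\Lambda\{\Omega(\bphi)-\Omega(\hat\bphi)\}\le\Lambda\{9\|\bh\|_2-\Omega(\bh)\}.
\]
Hence $\Omega(\bh)\le9\|\bh\|_2$, and \eqref{eq:re} yields $(3c/4)\|\bh\|_2^2\le9\Lambda\|\bh\|_2$. \qed

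\section{Proof of Theorem \ref{th2}}

At each update, the current value $\btheta$ lies in $\Theta$ and is independent of the new batches. Let $\bmu$ be the conditional mean of $\bg_i(\btheta)$ given $\btheta$, and put $\bW=\hat\bmu-\bmu$. By Lemma \ref{lem:mom}, $\bmu-\bphi=(\bI-\mathcal H/\kappa)(\btheta-\bphi)$, so
\begin{equation}\label{eq:contract}
\|\bmu-\bphi\|_2\le(1-\kappa^{-2})\|\btheta-\bphi\|_2 .
\end{equation}
Since $S_\lambda$ is 1-Lipschitz, corresponding entries of $\ba$, $\bphi$, $\bmu$ and $\bW$ satisfy
\begin{equation}\label{eq:entry}
|a-\phi|\le|\mu-\phi|+|S_\lambda(\phi+W)-\phi|\le|\mu-\phi|+|S_\lambda(W)|+2\lambda1\{\phi\ne0\}.
\end{equation}
If $A_0$ is large, Lemmas \ref{lem:mom}(c) and \ref{lem:med} give $\E S_\lambda(W)^2\le\lambda^2e^{-r}$ for each entry. As $\Theta$ is convex and contains $\bphi$, the projection $\Pi$ never increases the error.

\medskip\noindent\textbf{Step 1: The pilot estimator.}
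Here $r=2(\ell+\ell_g)$. The threshold for the batch of size $n_m$ satisfies $\lambda_m\le CA\rho^{-m/2}\sqrt{r/n}$. Let $X_m$ be the value of $\|S_{\lambda_m}(\bW)\|_2$ in that update. By \eqref{eq:logs}, $\E X_m^2\le(q+1)d\lambda_m^2e^{-r}\le s\lambda_m^2e^{-r/2}$. Iterating \eqref{eq:contract} and \eqref{eq:entry} gives
\[
\|\tilde\bphi-\bphi\|_2\le\rho^J\|\bphi\|_2+2\sqrt s\sum_{m<J}\rho^m\lambda_m+X,\qquad X=\sum_{m<J}\rho^mX_m .
\]
We have $\|\bphi\|_2\le\kappa\sqrt s$. The definition of $J$ gives $\rho^J\le\min(1,Cr/n)\le C\sqrt{r/n}$, also when $J=0$. The first two terms therefore total at most $CA\sqrt{sr/n}$, which is at most $\gamma$ for large $A_0$. Hence
\begin{equation}\label{eq:pilot}
\|\tilde\bphi-\bphi\|_2\le\gamma+X,\qquad \|X\|_{L_2}\le CA\sqrt{sr/n}\,e^{-r/4}\le CA\sqrt{s/n}.
\end{equation}
Since $\|\check\bphi-\tilde\bphi\|_2\le\gamma$ in all cases, the first claim of the theorem follows. It implies the second claim if $\ell_g\le\ell$ or $\nu s_g\ge s$. From now on, assume that $\ell_g>\ell$, $\nu s_g<s$ and $n\ge A_1s_g\ell_g\log(e\ell_g)$. As $J'\le C\log(e\ell_g)$, for large $A_1$ we have $n'_m\ge cA_1s_g\ell_g\ge8\ell_g$ for all $m$, and the algorithm does not stop early.

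\medskip\noindent\textbf{Step 2: Validation.}
Consider one validated update, with batch size $N$ and $r=2\ell$. Let $G=\{0\}\cup\{k:\bphi_k\ne\bzero\}$, so that $|G|\le s_g+1\le2s_g$. Let $s_k$ be the number of nonzero entries of $\bphi_k$, and put
\[
\xi_k=b_k-\langle\bu_k,\bmu_k\rangle,\qquad Y_k=\|S_\lambda(\bW_k)\|_2 .
\]
If $k\notin G$, then $\bphi_k=\bzero$ and $\|\bz_k\|_2\le(b_k)_+\le\|\bmu_k\|_2+|\xi_k|$.

Now let $k\in G$. Soft thresholding gives $\langle\bu_k,\hat\bmu_k\rangle=\|\ba_k\|_2+\lambda\|\bu_k\|_1$, while \eqref{eq:dual} gives $\langle\bu_k,\bW_k\rangle\le\lambda\|\bu_k\|_1+Y_k$. Subtracting, we get $b_k\ge\|\ba_k\|_2-Y_k-|\xi_k|$, and hence $\|\bz_k-\ba_k\|_2\le Y_k+|\xi_k|$. Together with \eqref{eq:entry}, the two cases show that
\begin{equation}\label{eq:group}
\|\bz_k-\bphi_k\|_2\le\|\bmu_k-\bphi_k\|_2+|\xi_k|+2(Y_k+\lambda\sqrt{s_k})1\{k\in G\}\quad\text{for all }k .
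\end{equation}

\medskip\noindent\textbf{Step 3: Group selection.}
Let $\hat G$ be the set of retained groups, and let a set in the subscript denote restriction to those groups. Then $\bz^+-\bphi=(\bz-\bphi)_{\hat G\cup G}-\bz_{G\setminus\hat G}$. If $G\setminus\hat G$ is not empty, then $\hat G\setminus G$ has at least $M-2s_g\ge8\kappa^4s_g$ members. Each of them has a norm at least as large as that of any discarded group, so
\[
\|\bz_{G\setminus\hat G}\|_2^2\le\frac{2s_g}{8\kappa^4s_g}\|(\bz-\bphi)_{\hat G\setminus G}\|_2^2 .
\]
Combining this with \eqref{eq:contract} and \eqref{eq:group}, and writing $\Xi^2=\sum_{k\in\hat G\cup G}\xi_k^2$, we obtain
\begin{equation}\label{eq:step}
\|\bz^+-\bphi\|_2\le\Big(1+\frac1{2\kappa^2}\Big)\Big\{\Big(1-\frac1{\kappa^2}\Big)\|\btheta-\bphi\|_2+\Xi+2\Big(\sum_{k\in G}Y_k^2\Big)^{1/2}+2\lambda\sqrt s\Big\}.
\end{equation}
By \eqref{eq:logs}, $\E\sum_{k\in G}Y_k^2\le(s_g+1)d\lambda^2e^{-2\ell}\le s\lambda^2=2A^2s\ell/N$.

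To bound $\Xi$, condition on $\btheta$ and on the first batch, which fixes every $\bu_k$. By Lemmas \ref{lem:mom}(c) and \ref{lem:med}, the squared conditional $L_{2\ell_g}$ norm of $\xi_k$ is at most $C(\nu+\|\btheta-\bphi\|_2^2)\ell_g/N$. As $|\hat G\cup G|\le2M$, H\"older's inequality gives
\[
\Xi^2\le2M\Big(\frac1{2M}\sum_{k=0}^q|\xi_k|^{2\ell_g}\Big)^{1/\ell_g}.
\]
Put $\delta^2=\E\|\btheta-\bphi\|_2^2$. Since $(q+1)/(2M)\le e^{\ell_g}$, the conditional Jensen inequality yields $\E\Xi^2\le Cs_g\ell_g(\nu+\delta^2)/N$. Taking $L_2$ norms in \eqref{eq:step}, we see that the root mean squared error $\delta^+$ after the update satisfies
\[
\delta^+\le\Big(1-\frac1{2\kappa^2}+C\sqrt{\frac{s_g\ell_g}N}\Big)\delta+CA\sqrt{\frac{s\ell+\nu s_g\ell_g}N}\le\rho\delta+CA\sqrt{\frac{nR_\nu}N},
\]
where the last inequality holds for large $A_1$.

\medskip\noindent\textbf{Step 4: Conclusion.}
We have $n'_m\ge cn\rho^m$ and $\rho^{J'}\sqrt{\ell+\ell_g}\le\sqrt\ell$. Iterating from \eqref{eq:pilot}, the last iterate $\btheta$ has root mean squared error at most
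\[
\rho^{J'}(\gamma+\|X\|_{L_2})+CA\sqrt{R_\nu}\sum_{m<J'}\rho^{m/2}\le CA^2\sqrt{R_\nu}.
\]
By \eqref{eq:pilot}, the distance from $\bphi$ to the ball with center $\tilde\bphi$ and radius $\gamma$ is at most $X$. The projection onto this ball is 1-Lipschitz, so $\|\check\bphi-\bphi\|_2\le\|\btheta-\bphi\|_2+X$. Since $s/n\le R_\nu$, the proof is complete. \qed

\section{Proof of Theorem \ref{th3}}

We use a distance-based Fano inequality \citep[compare][]{duchi}. Let $\mathcal F$ be a finite family of arrays with laws $P_\bphi$, and let $L\ge\log4$. Suppose that every Euclidean ball of radius $\varepsilon$ contains at most $e^{-L}|\mathcal F|$ members, and that $n\,\mathrm{KL}(P_\bphi\|P_*)\le L/4$ for one law $P_*$ and all $\bphi\in\mathcal F$. Then every estimator satisfies
\begin{equation}\label{eq:fano}
\max_{\bphi\in\mathcal F}P_\bphi^{\otimes n}(\|\bar\bphi-\bphi\|_2>\varepsilon)\ge1/4 .
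\end{equation}
Indeed, draw $\bphi$ uniformly from $\mathcal F$. The event $\{\|\bar\bphi-\bphi\|_2\le\varepsilon\}$ has probability at most $e^{-L}$ when the data come from $P_*$. By data processing, its probability $\pi$ when the data come from $P_\bphi$ obeys $\pi L-\log2\le L/4$, so $\pi\le3/4$.

Put $p'=\lfloor p/2\rfloor$, so that $p'\ge4p/9$. In both constructions below, $\phi_{t,j,k}=0$ unless $j\le p'<t\le2p'$, and $\|\bT(\bx)-\bI\|_{\rm op}\le1/2$ for all sign vectors $\bx$. With $\bD(\bx)=\bI$, the eigenvalues of $\bSigma(\bx)$ then lie in $[4/9,4]$. By the Gaussian law of such a $\bphi$ we mean the law under which $\beps$ is standard normal and independent of $\bx$. It belongs to $\mathcal P_1\subset\mathcal P_\nu$. Its divergence from the Gaussian law of $\bzero$ is $\|\bphi\|_2^2/2$, because $y_1,\ldots,y_{p'}$ are independent standard normal variables.

\medskip\noindent\textbf{Step 1: The term $s\ell/n$.}
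Consider the $N=p'^2(s_g+1)$ cells $(t,j,k)$ with $j\le p'<t\le2p'$ and $0\le k\le s_g$. Put
\[
m=\min(s,\lfloor N/16\rfloor),\qquad \Delta=\lceil4m/p'\rceil,\qquad a^2=\frac{\log(N/m)}{1000n}.
\]
Since $N\ge32$ and $N\ge4(s_g+1)d/9\ge4s/9$, we have $m\ge s/72$ and $\log(N/m)\ge\ell/2$. Let $\mathcal F$ consist of the arrays that equal $\pm a$ on exactly $m$ of these cells, vanish elsewhere, and have at most $\Delta$ nonzero entries for each $t$ and for each $j$. Give them their Gaussian laws. The absolute row and column sums of $\bT(\bx)-\bI$ are at most $a\Delta$. As $\Delta\le9\lceil s/p\rceil$ and $\log(N/m)\le2\log(epq)$, the condition on $n$ gives $\|\bT(\bx)-\bI\|_{\rm op}\le a\Delta\le1/2$.

To count $\mathcal F$, place the entries one at a time. At any stage, at most $p'/4$ values of $t$ and $p'/4$ values of $j$ have reached the limit $\Delta$. At least $9N/16-m\ge N/2$ cells are therefore available, each with two signs, and $|\mathcal F|\ge N^m/m!\ge(N/m)^m$.

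Let $\varepsilon^2=ma^2/16$. Two members in one ball of radius $\varepsilon$ have squared distance at most $ma^2/4$. One is then obtained from the other by deleting $m'=\lfloor m/8\rfloor$ signed entries and inserting $m'$. As $N/m\ge16$, the number of members in the ball is at most
\[
\binom m{m'}\binom{2N}{m'}\le(128e^2N/m)^{m/8}\le(N/m)^{m/2}.
\]
We may thus take $L=(m/2)\log(N/m)\ge\log4$, and the divergence $nma^2/2$ is at most $L/4$. Hence \eqref{eq:fano} holds with $\varepsilon^2\ge cs\ell/n$. If $q<64s_g$, then $\ell_g\le6\ell$, and the theorem is proved.

\medskip\noindent\textbf{Step 2: Coefficients for the term $\min(s,\nu s_g)\ell_g/n$.}
Now let $g=\lfloor q/s_g\rfloor\ge64$, so that $\log g\ge\ell_g/2$, and reset $a^2=\log g/(1000n)$. Put $b=1$ if $\nu<12$, and $b=\lfloor\min(\nu,s/s_g,p')\rfloor$ otherwise. In both cases $\min(s,\nu s_g)/12\le bs_g\le s$.

Choose $\lfloor p'/b\rfloor$ disjoint blocks $S\subset[p']$ of size $b$, and $s_g$ disjoint bins of $g$ covariates each. Assign the bins to the blocks as evenly as possible, so that each block receives at most $\lceil2bs_g/p'\rceil\le5\lceil s/p\rceil$ bins. A member of the new family $\mathcal F$ selects one covariate from each bin. Let $m_S(\bx)$ be $a$ times the sum of the covariates selected from the bins of block $S$. The condition on $n$ gives $|m_S(\bx)|\le1$, and $\sum_S\E m_S(\bx)^2=s_ga^2$. Define $\bphi$ by letting the coefficient of $y_j$ in the equation for $y_{p'+j}$ be $m_S(\bx)/2$ for $j\in S$, with all other coefficients zero. Then $\bphi$ has $bs_g$ nonzero entries in $s_g$ groups, and $\|\bT(\bx)-\bI\|_{\rm op}\le1/2$.

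Each bin in which two members differ adds $ba^2/2$ to their squared distance. With $\varepsilon^2=bs_ga^2/16$, two members in one ball differ in at most $s_g/2$ bins. A ball therefore contains at most $2^{s_g}g^{s_g/2}\le g^{2s_g/3}$ of the $g^{s_g}$ members, and we may take $L=(s_g/3)\log g\ge\log4$. It remains to find laws in $\mathcal P_\nu$ with these coefficients such that
\begin{equation}\label{eq:kl}
\mathrm{KL}(P_\bphi\|P_*)\le2s_ga^2 ,
\end{equation}
since $2ns_ga^2\le L/4$. For $\nu<12$ the Gaussian laws suffice, as $\|\bphi\|_2^2/2=s_ga^2/8$.

\medskip\noindent\textbf{Step 3: Laws with unobserved subtypes.}
Let $\nu\ge12$. Given $\bx$, draw mutually independent signs $\alpha_S,\beta_S\in\{-1,1\}$ with means $m_S(\bx)$ and $m_S(\bx)^2$, respectively. Let $Z_1,\ldots,Z_p$ be standard normal variables, independent of each other and of everything else. Put
\[
y_{p'+j}=\tfrac12\alpha_SZ_j+\tfrac12\sqrt{3+\beta_S}\,Z_{p'+j}\quad\text{for }j\in S,
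\]
and $y_t=Z_t$ for all other $t$. The errors that correspond to $\bphi$ are
\[
\epsilon_{p'+j}=\tfrac12\{\alpha_S-m_S(\bx)\}Z_j+\tfrac12\sqrt{3+\beta_S}\,Z_{p'+j}\quad\text{for }j\in S,
\]
and $\epsilon_t=Z_t$ otherwise. Given $\bx$, they are centered and uncorrelated, and the variance of $\epsilon_{p'+j}$ is $(1-m_S^2)/4+(3+m_S^2)/4=1$. Thus \eqref{eq:model} holds with $\bD(\bx)=\bI$ and $\bet=\beps$.

Given $\bx$ and the signs, $\beps$ is a centered Gaussian vector. Its covariance matrix consists of blocks of size at most two and trace at most $3$, so its operator norm is at most $3$. Each $y_t$ is then centered Gaussian with variance at most $5/4$. This verifies Assumptions \ref{a2} and \ref{a4} with $K=4$. Under the same conditioning, and for strictly lower triangular $\bB$, the form $\beps^\top\bB\beps$ has variance at most $2\cdot3^2\|(\bB+\bB^\top)/2\|_F^2=9\|\bB\|_F^2$ and mean
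\[
\tfrac12\sum_S\{\alpha_S-m_S(\bx)\}\sum_{j\in S}B_{p'+j,j}.
\]
Given $\bx$ alone, this mean has second moment at most $b\|\bB\|_F^2/4$. Since $9+b/4\le\nu$, Assumption \ref{a3} holds, and the law belongs to $\mathcal P_\nu$.

Let $P_*$ be the law obtained when all the signs are uniform and independent of $\bx$. The conditional law of $\by$ given $\bx$ and the signs is the same under $P_*$ as under every $P_\bphi$. A sign with mean $\mu$ has divergence at most $\mu^2$ from a uniform sign. Data processing therefore gives
\[
\mathrm{KL}(P_\bphi\|P_*)\le\sum_S\E\{m_S(\bx)^2+m_S(\bx)^4\}\le2s_ga^2 ,
\]
which is \eqref{eq:kl}. Hence \eqref{eq:fano} holds with $\varepsilon^2\ge c\min(s,\nu s_g)\ell_g/n$. One of the two terms of $R_\nu$ is at least $R_\nu/2$, and the corresponding family proves the theorem. \qed

\end{document}
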